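# Autobahn without Automorphisms: Trading Activation Order for Template Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Autobahn networks place neurons on copies of template graphs, convolve over each template's automorphism group, and exchange activations that may be tensors of high order. We ask whether the automorphisms and the high orders are needed. We show that every Autobahn with connected templates of at most $k$ nodes is matched in distinguishing power, on all graphs and at every depth, by one that has only node activations and whose templates are directed trees with $O(k\log k)$ nodes and no nontrivial automorphisms. This size is optimal, and it remains necessary when activations of order $(1-\varepsilon)k$ are allowed. Our construction applies a nonlinearity to each message before summing. If shared entries are instead copied and summed, no template size compensates for a bounded order.

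## 1 Introduction

Message passing neural networks are limited by the Weisfeiler-Lehman (WL) test [2, 3], and a popular remedy is to compute on subgraphs. A subgraph can have symmetries of its own, however. The designer must decide how a neuron should respect them, and how much of its internal state it should reveal to its neighbors.

The Autobahn framework of Thiede, Zhou and Kondor [1] addresses both issues. Each neuron convolves over the automorphism group of its template. Two operations, narrowing and promotion, then carry its activation to overlapping neurons. Activations may live on nodes, on tuples of nodes, or on orderings of the whole subgraph, and the authors argue that collapsing them could limit expressivity. This leaves a basic question open: what can a network with symmetric templates and high-order activations do that a network with neither cannot?

In this work, we show that the only loss is a logarithmic factor in the size of the templates. Node activations on asymmetric trees with $O(k\log k)$ nodes are as expressive as arbitrary activations on arbitrary connected templates with $k$ nodes. We prove a matching lower bound that holds for every order up to $(1-\varepsilon)k$. We also identify the step of the architecture on which this collapse depends: the aggregation of incoming messages. In Section 6 we apply the results to the molecular templates of [1].

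## 2 Autobahn Networks

### 2.1 Templates and neurons

Inputs are finite simple undirected graphs with discrete node and edge labels. As in the molecular network of [1], templates may be directed, and we regard each input edge as a pair of opposite arcs. A *template* is a loopless directed graph that is connected when directions are ignored. A *local graph* is a directed subgraph of the input, not necessarily induced, that is isomorphic to a template. Each local graph carries exactly one neuron. Every template set is finite and contains the single node and the single arc.

A template is *rigid* if its automorphism group is trivial. A *directed tree* is a tree in which every edge has been replaced by one of its two arcs or by both.

### 2.2 Activations and messages

A *full* activation is a vector-valued function on the orderings of the local graph's nodes. Narrowing averages it over the orderings that begin with a given ordering of the shared nodes. Promotion copies this value to the receiver's orderings that begin in the same way, and assigns zero to the others.

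An activation of *order $r$* is a tensor indexed by $r$-tuples of the local graph's nodes, with any number of channels. Order one gives *node activations*. Here narrowing keeps the entries indexed by shared nodes, together with averages over the remaining nodes, and promotion pads with zeros.

The initial activation is an equivariant function of the labeled subgraph induced on the neuron's nodes. Step T3 of [1] allows any permutation-invariant aggregation of the promoted messages. Accordingly, we let a neuron compute any function of its own activation and its multiset of messages that is equivariant to the template's automorphism group. The readout is a function of the multiset of invariant summaries of the neurons.

A *summing network* is the special case in which each message consists of the shared entries, padded with zeros, and the messages are added before anything else is applied to them.

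### 2.3 Comparing architectures

A network *separates* two graphs if its outputs on them differ. As usual [2, 3], its depth, width and weights may depend on the pair. Its templates may not.

**Definition 1.** Let $K_r(k)$ be the least $K$ with the following property. Every pair of graphs separated by some Autobahn with templates of at most $k$ nodes is separated by an Autobahn of order $r$ with templates of at most $K$ nodes.

It is not clear in advance that $K_r(k)$ is finite.

## 3 Overlap Colors

An *embedding* of a template $T$ is an injective map $t$ from its nodes into the input that sends arcs to edges. The overlap of two embeddings is $o(t,t')=\{(i,j): t(i)=t'(j)\}$. Let $c_0(t)$ record $T$ and the labeled subgraph induced on the image of $t$, pulled back to the nodes of $T$. Set

$$c_{\ell+1}(t)=\Big(c_\ell(t),\ \{\!\{(o(t,t'),c_\ell(t')) : o(t,t')\neq\emptyset\}\!\}\Big).$$

This is the relational color refinement of Scheidt and Schweikardt [7], applied to embeddings. To compare $G$ and $H$ we run it on their disjoint union, and write $c$ for the stable coloring.

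**Proposition 1.** *Fix a template set.*

1. *If an Autobahn separates $G$ and $H$, then some stable color occurs a different number of times in $G$ and in $H$.*
2. *The converse holds with full activations.*
3. *If all templates are rigid, the converse holds with node activations. It suffices to use layers that apply a multilayer perceptron (MLP) to each message, sum, and apply a second MLP.*

A proof is given in Section S1 of the supplement.

## 4 Autobahn without Automorphisms

**Theorem 1.** *Let*

$$K=(14k+1)\big(2\lceil 2\log_3(14k+2)\rceil+1\big).$$

*If an Autobahn with templates of at most $k$ nodes separates two graphs, then so does an Autobahn with node activations whose templates are the rigid directed trees with at most $K$ nodes. In particular, $K_1(k)=O(k\log k)$.*

One might try to prove this by enlarging each local graph until it becomes rigid. This is impossible in general. If four nodes of degree one share a neighbor, every connected directed subgraph containing them has an automorphism that swaps two of them. No rigid neuron ever sees these four nodes together.

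Our proof uses Menger's theorem to get around this. Every small connected set of nodes lies in a region whose exits are linked to disjoint paths of logarithmic length, and whose interior has no such paths. The directions of the edges on these paths can mark the exits uniquely. The interior may be arbitrarily large, but a rigid network can explore it one depth-first branch at a time. Any ambiguity that remains inside the region is an automorphism of the whole input, so it affects no network. The proof is given in Sections S2–S5.

**Corollary 1.** *Add to each input a virtual node, with its own label, adjacent to all other nodes. Then node activations on rigid directed trees with $O(k\log k)$ nodes separate every pair of graphs that $k$-WL separates.*

Our work builds on a line of research in which subgraph neurons exchange equivariant tensors. This includes natural graph networks [4], P-tensors [5] and Schur nets [6]. Another established way to handle symmetry is to enumerate orderings of a subgraph, as in local relational pooling [8] and ordered subgraph networks [9]. This amounts to keeping a full activation. In Theorem 1 a neuron is given nothing but a subgraph, and it may have to account for tuples that no neuron contains. Template GNNs [10] also use node features, but they pool these into the nodes of the input after every layer. To our knowledge, no previous work determines the trade-off between activation order and template size.

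## 5 Limits of the Collapse

### 5.1 The logarithmic factor is necessary

**Theorem 2.** *Let $r\ge1$ and $g=\lfloor (k-r-2)/2\rfloor\ge 9$. Then*

$$K_r(k)\ \ge\ \frac{g(\log_2 g-3)}{10}.$$

*Consequently, for every fixed $\varepsilon>0$, we have $K_r(k)=\Theta(k\log k)$ uniformly for $1\le r\le(1-\varepsilon)k$.*

The lower bound allows all templates, whether rigid or not. Raising the order from $1$ to $(1-\varepsilon)k$ therefore saves at most a constant factor in template size.

### 5.2 Copying and summing is not enough

**Theorem 3.** *For all $r$ and $K$ there is a pair of graphs that is separated with node activations on the directed path with $r+3$ nodes, but by no summing network of order $r$ with templates of at most $K$ nodes.*

Both theorems are proved in Section S6, using long tubes whose two ends have equal or opposite handedness. The construction combines a twist in the style of Cai, Fürer and Immerman [12] with the high transitivity of the alternating group, which Maron et al. used to bound tensor orders [13]. It also resembles the chains that separate invariant from equivariant geometric networks [14].

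## 6 Molecular Templates

The molecular network of [1] uses node activations on short directed paths and on directed cycles with five and six nodes. Every embedding of one of these cycles is an embedding of a path template, and the initial color of that path records the closing edge. The cycles therefore do not refine the overlap colors. Directed paths are rigid, so Proposition 1 shows that node activations on the paths alone attain everything that these templates can achieve at any order.

To reach this power, the MLP must come before the sum. By Theorem 3 with $r=1$, the path on four nodes then separates graphs on which any fixed template set fails if node features are only copied and summed.

## 7 Conclusion

We have shown that the automorphism groups and high-order activations of an Autobahn can be exchanged for a factor of $\Theta(\log k)$ in template size. Intermediate orders do not improve this rate, and the exchange fails for summing networks. Our upper bound uses directed templates and non-induced local graphs. We leave open the corresponding rates for undirected templates and for induced local graphs.

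Our results concern distinguishing power. Larger templates generally have many more copies, so automorphism-based neurons may well remain the cheaper way to obtain it.

# Supplement

## S1 Activations and colors

*Proof of Proposition 1.* (1) We claim that the activation of a neuron in layer $\ell$, read through an embedding $t$ onto its local graph, is a function of $c_\ell(t)$. A message is determined by $o(t,t')$ and the sender's activation read through $t'$. Every sender with template $T'$ is represented by exactly $|\mathrm{Aut}(T')|$ embeddings $t'$. Hence $c_{\ell+1}(t)$ determines the multiset of messages, and the claim follows by induction. Equal color counts therefore give equal readouts.

(2) At each ordering $x$ of its nodes, let a neuron store a one-hot code of the multiset of pairs $(t^{-1}(x),c_\ell(t))$, where $t$ ranges over the embeddings onto its local graph. The support of a promoted message reveals the set of shared nodes. Any code occurring in its value at an ordering reveals the positions of those nodes under all of the sender's embeddings, together with their colors. The receiver can thus compute $c_{\ell+1}$ for each of its own embeddings.

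(3) A neuron with a rigid template has a single embedding $t$. Let it store a one-hot code of $(i,c_\ell(t))$ at the node $t(i)$. The zero-padded message from $t'$ then reveals $o(t,t')$ and $c_\ell(t')$. Only finitely many messages occur on $G$ and $H$, so an MLP can give them distinct one-hot codes. Their sum encodes the multiset, from which a second MLP computes the next activation. ∎

Write $X=G\sqcup H$. A nonempty set of nodes, or a tuple of distinct nodes, is *guarded* if it lies in the image of an embedding. The color of a guarded tuple $x$ is

$$d(x)=\{\!\{(t^{-1}(x),c(t)) : \text{the image of } t \text{ contains } x\}\!\}.$$

Automorphisms of $X$ preserve $d$. A map $\varphi$ is *faithful* on a guarded set if $d(\varphi x)=d(x)$ for an enumeration $x$ of that set.

**Lemma 1.** *Suppose $d(x)=d(y)$.*

1. *Corresponding subtuples and reorderings have equal colors. The map $x\mapsto y$ is an isomorphism of induced labeled subgraphs and preserves degrees in $X$.*
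2. *For each color $\delta$, the number of nodes $v$ with $d(x,v)=\delta$ equals the number with $d(y,v)=\delta$.*

*In particular, a faithful map extends to a faithful map on any guarded superset of its domain.*

*Proof.* Suppose $c(t)=c(t')$ and $\sigma$ is a tuple of template nodes. By stability, $t$ and $t'$ have the same multiset of overlaps and colors, so $d(t\sigma)=d(t'\sigma)$. Conversely, tuples of equal color have the form $t\sigma$ and $t'\sigma$ with $c(t)=c(t')$. This gives (1), with degrees counted by the arc template.

For (2), take an element $(\sigma,\gamma)$ of $\delta$, of multiplicity $\mu$. By the first observation, every tuple whose color contains $(\sigma,\gamma)$ has color $\delta$. Let $\sigma^-$ be $\sigma$ without its last entry. Then $\mu\cdot\#\{v:d(x,v)=\delta\}$ is the multiplicity of $(\sigma^-,\gamma)$ in $d(x)$, and likewise for $y$. The final statement follows by adding one node at a time. ∎

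## S2 Making trees rigid

A *branch* at a node $v$ of a tree consists of a component of the tree minus $v$, together with its edge to $v$. Its *height* is the largest distance from $v$ within it. The next lemma uses the standard recursion for counting distinguishing labelings of trees [11].

**Lemma 2.** *Let a tree have at most $\lambda$ leaves, and let $3^h\ge\lambda^2$. Suppose that every node has at most three branches of height less than $h$. Then the edges can be directed so that the resulting directed tree is rigid.*

*Proof.* For a branch $B$ at $v$, let $a(B)$ count, up to isomorphism fixing $v$, the ways of directing $B$ with no nontrivial automorphism fixing $v$. Let $\mathrm{lf}(B)$ be its number of leaves other than $v$. We show by induction that

$$a(B)\ge\max\{3,\ 3^{\mathrm{height}(B)}/\mathrm{lf}(B)\}.$$

Let the branches directly below the top edge of $B$ have isomorphism types $B_i$, with multiplicities $j_i$. Then

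$$a(B)=3\prod_i\binom{a(B_i)}{j_i}.$$

If $B_i$ has height less than $h$, then $j_i\le3\le a(B_i)$. Otherwise $j_i\le\lambda\le 3^h/\lambda\le a(B_i)$. All factors are therefore positive, and $a(B)\ge3$. This settles the case of a single edge. For larger $B$, take a tallest $B_i$. Then $a(B)\ge 3a(B_i)/j_i$ and $\mathrm{lf}(B)\ge j_i\,\mathrm{lf}(B_i)$, which completes the induction.

Every automorphism preserves the center of the tree. If the center is a node, the same inequalities $j_i\le a(B_i)$ let us make its branches rigid and pairwise nonisomorphic. If the center is an edge, give it a single direction and do the same for the other branches at its two ends. ∎

## S3 Regions

In Sections S3–S5, set

$$\lambda=14k+2,\qquad h=\lceil2\log_3\lambda\rceil,\qquad s=2h+1,\qquad K=(14k+1)s.$$

The coloring $d$ and the words "guarded" and "faithful" refer to the rigid directed trees with at most $K$ nodes.

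Fix a maximal family of disjoint paths with $s$ nodes in $X$, called *anchors*. The other nodes are *free*. By maximality, every path of free nodes has fewer than $s$ nodes. The anchors are used only in the analysis; the network does not know them.

A *unit* is an anchor or a free node. Contracting the anchors gives a graph on the units. We identify a set of units with the set of its nodes, except that $|\cdot|$ counts units.

**Definition 2.** A *region* $(U,Y)$ is a connected set $U$ of units with a subset $Y$ of *gates*, satisfying two conditions.

1. The set $Y$ contains every anchor in $U$ and every unit of $U$ with a ne6ighbor outside $U$.
2. There are disjoint paths of units, called *links*, one from each gate to an anchor. A link meets $U$ only in its first unit, and only its last unit is an anchor.

The link of a gate that is an anchor consists of that unit alone.

**Lemma 3.** *Let $U_0$ be a connected set of units, and let $Y_0\subseteq U_0$ satisfy condition 1. Then there is a region $(U,Y)$ with $U\supseteq U_0$ and $|Y|\le|Y_0|$.*

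*Proof.* Every path from $U_0$ to an anchor meets $Y_0$. Let $Y$ be a smallest set of units with this property. By Menger's theorem [15], there are $|Y|$ disjoint paths from $U_0$ to the anchors, each ending at its first anchor and meeting $Y$ exactly once.

Let $U$ consist of the units reachable from $U_0$ by a path that meets $Y$ at most in its last unit. It is connected and contains $U_0\cup Y$. A unit of $U\setminus Y$ is not an anchor and has all its neighbors in $U$. The part of a Menger path after $Y$ avoids $U$, since otherwise an anchor could be reached from $U_0$ without meeting $Y$. These parts, together with their starting gates, are the links. ∎

Call two regions $(U,Y)$ and $(W,Z)$ *nested* if $U\subseteq W$, $|Y|\le2k$ and $|Z|\le4k$.

**Lemma 4.** *If $(U,Y)$ and $(W,Z)$ are nested and $P$ is a path of free nodes in $W$, then $Y\cup Z\cup P$ is guarded. The path may be empty if $Z$ is not.*

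*Proof.* Follow the link of each gate of $Y$ until it first meets $P$ or $Z$. This must happen, and all earlier units lie in $W\setminus Z$. The resulting segments are disjoint, so each unit is the end of at most one of them. Form the following disjoint trees in $X$.

- The *comb* consists of $P$ and the segments ending on $P$. Its maximum degree is at most three.
- For each gate of $Z$ not on $P$, take its link, the whole anchor at the end of the link, and the segment ending at the gate, if there is one. This *tripod* is an anchor with at most one path attached to it.

These pieces cover $Y\cup Z\cup P$, including all anchors in $W$, and each piece meets $W$. Start from one piece. Repeatedly join a new piece to the current tree by a shortest path in $X[W]$ from the tree to the remaining pieces. The interiors of these paths are free.

The final tree consists of $P$, at most $2k$ segments, and at most $4k$ each of links, anchors and joining paths. Each contributes at most $s$ nodes, for a total of at most $K$. Every leaf lies in a piece, and there are at most $(2k+2)+12k=\lambda$ leaves.

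Call a branch short if its height is less than $h$. A branch containing a whole anchor is not short. Every branch at a node $v$ contains a leaf, and so meets a piece away from $v$. For a short branch, that piece must be the comb or a tripod containing $v$.

If $v$ is on the comb, this allows at most three short branches. Otherwise the comb lies in one branch. A tripod containing $v$ meets at most three branches. If it meets three, then $v$ is on its anchor, and one of them contains at least $h$ consecutive anchor edges starting at $v$. Again at most three branches are short. By Lemma 2, the tree is the image of a rigid template. ∎

## S4 Extending maps across a region

A *closed embedding* of a region $(U,Y)$ is an injective map $\varphi:U\to V(X)$ that is an isomorphism of induced labeled subgraphs and preserves degrees in $X$. The nodes of $\varphi(U\setminus Y)$ then have no neighbors outside $\varphi(U)$. Hence $\varphi(U\setminus Y)$ is a union of components of $X-\varphi(Y)$.

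**Lemma 5.** *Let $\varphi$ and $\psi$ be closed embeddings of $(U,Y)$ that agree on $Y$. Then $\varphi=\alpha\psi$ for an automorphism $\alpha$ of $X$ that fixes every node outside $\varphi(U)\cup\psi(U)$.*

*Proof.* Classify the components of $X-\varphi(Y)$ up to isomorphisms that preserve their labeled edges to each node of $\varphi(Y)$. Let $\mathcal A$ and $\mathcal B$ be the families of components inside $\psi(U)$ and $\varphi(U)$. The map $\varphi\psi^{-1}$ takes $\mathcal A$ to $\mathcal B$ by such isomorphisms. Therefore $\mathcal B\setminus\mathcal A$ and $\mathcal A\setminus\mathcal B$ contain equally many components of each class. Map the former isomorphically to the latter, and fix everything else. ∎

**Lemma 6.** *Let $(U,Y)$ and $(W,Z)$ be nested, and let $z$ be a node of $W$. Every faithful map on $Y\cup Z\cup\{z\}$ extends to a closed embedding of $(W,Z)$ that is faithful on $Y\cup Z\cup\{v\}$ for every node $v$ of $W$.*

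*Proof.* Write $M=Y\cup Z$. Run a depth-first search on the subgraph induced by the free nodes of $W$, starting at $z$ if it is free. Let $P_v$ be the path in the search forest from a root to $v$. Each set $M\cup P_v$ is guarded by Lemma 4.

We define $\varphi$ in search order, starting from its given values on $M\cup\{z\}$. We maintain two invariants: $\varphi$ is an isomorphism of induced labeled subgraphs, and it is faithful on $M\cup P_u$ for every visited node $u$. If the next node $v$ lies in $M\cup\{z\}$, there is nothing to do.

Otherwise let $A=(M\cup P_v)\setminus\{v\}$, in some fixed order. This set is nonempty: if $v$ is a root other than $z$, then $W$ contains an anchor. The map $\varphi$ is faithful on $A$. Put $\delta=d(A,v)$. We claim that for every visited $u\notin A$,

$$d(A,u)=\delta\iff d(\varphi A,\varphi u)=\delta .$$

If $v$ is a root, or if $u$ descends from the parent $p$ of $v$, then $A\cup\{u\}\subseteq M\cup P_u$, and the claim follows from faithfulness. Otherwise $u$ is neither an ancestor nor a descendant of $p$. Then $u$ is not adjacent to $p$, and $\varphi u$ is not adjacent to $\varphi p$. Since $\delta$ records adjacency to $p$, both sides are false.

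Thus equally many $\delta$-extensions of $A$ and of $\varphi A$ have been used so far. As $v$ is unused, Lemma 1 gives an unused $v'$ with $d(\varphi A,v')=\delta$. Set $\varphi v=v'$.

The edges from $v$ to $A$ are preserved by the choice of color. Now let $u\notin A$ be visited. The search has finished with $u$, and $u$ is not a gate, so all its neighbors were already in the domain of $\varphi$. Faithfulness gives $\deg\varphi u=\deg u$, so all neighbors of $\varphi u$ were already in the image. Hence neither $uv$ nor $\varphi(u)v'$ is an edge. Both invariants persist, and the final map has the required properties. ∎

## S5 Proof of Theorem 1

Call a closed embedding of $(U,Y)$ *good* if $|Y|\le2k$ and it is faithful on $Y\cup\{v\}$ for every node $v$ of $U$. Let $x$ be a tuple of at most $2k$ distinct nodes that induces a connected subgraph. Write $x\approx x'$ if $x'=\varphi x$ for a good embedding $\varphi$ of some region containing $x$. Related tuples induce isomorphic labeled subgraphs, and the relation passes to reorderings and connected subtuples.

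**Step 1: nodes of equal color are related.** Suppose $d(v)=d(v')$. By Lemma 3, $v$ lies in a region $(W,Z)$ with $|Z|\le1$, and this region is nested with itself. By Lemmas 4 and 1, the map $v\mapsto v'$ extends faithfully to $Z\cup\{v\}$. Lemma 6 extends it to a good embedding.

**Step 2: related tuples have matching neighbors.** Let $N(x)$ be the set of nodes outside $x$ with a neighbor in $x$. We claim that if $x\approx x'$ and $x$ has fewer than $2k$ nodes, there is a bijection $z\mapsto z'$ from $N(x)$ to $N(x')$ with $(x,z)\approx(x',z')$.

Let $\varphi$ and $(U,Y)$ witness $x\approx x'$. For $z\in U$, take $z'=\varphi z$. This matches $N(x)\cap U$ with $N(x')\cap\varphi(U)$.

For each $z\in N(x)\setminus U$, Lemma 3 gives a region $(U',Y')$ containing $(x,z)$, with $|Y'|\le2k$. Applied to $U\cup U'$ and $Y\cup Y'$, it gives a region $(W,Z)$ that is nested with each of $(U,Y)$ and $(U',Y')$. In particular, $Y\cup\{z\}$ is guarded. Note that $Y\ne\emptyset$, since $z$ has a neighbor in $U$.

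By Lemma 1, $Y$ and $\varphi Y$ have equally many one-node extensions of each color. Since $\varphi$ is good, this remains true after discarding the extensions inside $U$ and inside $\varphi(U)$. We obtain an injection

$$N(x)\setminus U\to N(x')\setminus\varphi(U),\qquad z\mapsto z',\qquad d(Y,z)=d(\varphi Y,z').$$

For each node $u$ of $x$, this injection sends the neighbors of $u$ outside $U$ to neighbors of $\varphi u$ outside $\varphi(U)$. These two sets have the same size because $\varphi$ is closed. The injection is therefore a bijection.

It remains to show that $(x,z)\approx(x',z')$. We first enlarge the region to $W$, and then shrink it to $U'$.

By Lemmas 4, 1 and 6, the faithful map $(Y,z)\mapsto(\varphi Y,z')$ extends to a closed embedding $\psi$ of $(W,Z)$ that is faithful on $Z\cup\{z\}$. Lemma 5 gives an automorphism $\alpha$ with $\alpha\psi=\varphi$ on $U$. It fixes $z'$, which lies outside $\varphi(U)\cup\psi(U)$. So $\chi=\alpha\psi$ is a closed embedding of $(W,Z)$ that is faithful on $Z\cup\{z\}$ and sends $(x,z)$ to $(x',z')$.

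Next, extend the restriction of $\chi$ to $Z\cup\{z\}$ faithfully to $Y'\cup Z\cup\{z\}$, and apply Lemma 6 to $(U',Y')$ and $(W,Z)$. This yields a closed embedding $\chi'$ of $(W,Z)$ that agrees with $\chi$ on $Z$ and is faithful on every set $Y'\cup\{v\}$ with $v\in W$. By Lemma 5, $\chi$ and $\chi'$ differ by an automorphism of $X$. Hence $\chi$ is also faithful on these sets. Its restriction to $U'$ is good, which proves the claim.

**Step 3: comparison with arbitrary templates.** Let $b_\ell$ be the overlap colors for any set of templates with at most $k$ nodes. We show by induction on $\ell$ that related embeddings $t\approx t'$ have $b_\ell(t)=b_\ell(t')$. This holds for $\ell=0$.

Fix a template $S$ and a nonempty overlap pattern $o$. Since $S$ is connected, its nodes outside the overlap can be ordered so that each is adjacent to an earlier one or to a node of the overlap. Every embedding $u$ of $S$ with $o(t,u)=o$ thus arises from $t$ by adding neighbors one at a time, using at most $2k-1$ nodes in all.

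Iterating Step 2 gives a bijection between such sequences of additions to $t$ and to $t'$. Related tuples induce isomorphic subgraphs, so embeddings of $S$ correspond to embeddings of $S$. Corresponding embeddings are related, and so have equal $b_\ell$-colors. Hence $b_{\ell+1}(t)=b_{\ell+1}(t')$.

Finally, suppose that no network with node activations on our rigid trees separates $G$ and $H$. By Proposition 1(3), the two graphs have equally many nodes of each $d$-color. By Steps 1 and 3, they have equally many nodes of each stable $b$-color. A node's stable color determines the number of embeddings of each color that send a specified template node to it. All $b$-color counts therefore agree. By Proposition 1(1), no Autobahn with templates of at most $k$ nodes separates $G$ and $H$. ∎

*Proof of Corollary 1.* Use the stars with at most $k$ leaves as templates. Any $k$ nodes, together with the virtual node, are guarded. Color a $k$-tuple by its equality pattern and by the $d$-color of the virtual node followed by the tuple's distinct entries. By Lemma 1, this coloring determines the induced labeled subgraph. For each coordinate, it also determines the multiset of colors obtained by replacing that coordinate. It therefore refines the $k$-WL coloring. Now apply Proposition 1(2) and Theorem 1. ∎

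## S6 Proofs of Theorems 2 and 3

### S6.1 The graphs

Take $n$ disjoint paths, called *lanes*, with nodes $(i,p)$ for $1\le i\le n$ and $0\le p\le N$. Their edges carry the label "lane". For each even permutation $\pi$, add a node labeled "left cap", joined to $(\pi(j),0)$ by an edge labeled $j$ for every $j$. Add right caps at position $N$ in the same way, using the even permutations in $G$ and the odd permutations in $H$.

The lanes are joined by edges labeled "cross" in one of two ways.

- For Theorem 2, let $n=r+g$ and let $N$ be a multiple of $g$. At each position $p$ divisible by $g$, add a *hub* adjacent to all nodes $(i,p)$.
- For Theorem 3, let $n=r+2$, and make the nodes at each position a clique.

Given a bound $K$ on the template size, take $N\ge3K$. Even permutations of the lanes induce automorphisms of both graphs.

### S6.2 The graphs can be separated

For Theorem 2, use all templates with at most $n+g+2\le k$ nodes. Suppose the color counts of $G$ and $H$ agree. In $G$, consider $x=((1,0),\dots,(n,0))$ together with the left cap of the identity permutation. Some tuple of $H$ has the same color. Its lane entries lie on lanes $\pi(1),\dots,\pi(n)$ for an even $\pi$.

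Drop the cap, and move the entries of $x$ from position $p$ to position $p+g$, one at a time. Each move takes place inside a guarded set of $n+g+2$ nodes, consisting of $x$, the lane segment and the two hubs. By Lemma 1, the tuple in $H$ can follow each move while keeping the same color as $x$. Since edge labels are preserved, its entries stay on their lanes.

At position $N$, the tuple $x$ is joined to a right cap by edges labeled $1,\dots,n$ in order. The same must hold in $H$, which forces $\pi$ to be odd. This contradiction and Proposition 1(2) show that the graphs are separated.

For Theorem 3, move the entries one step at a time. The tuple together with the next node, or with a cap, is spanned by a path on $n+1=r+3$ nodes. The same argument applies, and Proposition 1(3) gives separation with node activations.

### S6.3 A criterion for indistinguishability

Let $\tau$ transpose two lanes. The identity is an isomorphism between $G$ and $H$ with their right caps removed. The map $\tau$ induces an isomorphism between them with their left caps removed.

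Fix a network with templates of at most $K$ nodes, and write $f^G(A)$ for the activation of a local graph $A$ in $G$. Suppose that in every layer

$$f^G(\tau A)=\tau f^G(A)\qquad\text{for all local graphs } A \text{ without caps.}\tag{$*$}$$

We show by induction over the layers that

$$f^H(A)=f^G(A)\ \text{ if $A$ has no right cap},\qquad f^H(\tau A)=\tau f^G(A)\ \text{ if $A$ has no left cap}.$$

Both identities hold initially. Assign the caps positions $-1$ and $N+1$. Since $N\ge3K$, the positions in any local graph $A$ are either all at most $N-K$ or all at least $K$.

In the first case, no local graph overlapping $A$ has a right cap, so the first identity carries over to the next layer. In the second case, the second identity carries over. If $A$ has a cap, this is the only identity required. If it has none, the same case applies to $A$ and to $\tau A$, and $(*)$ converts either identity into the other.

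Match $A$ with $A$ when it has no right cap, and with $\tau A$ otherwise. This is a bijection between the neurons of $G$ and $H$ that preserves activations, so the readouts agree. It remains to prove $(*)$ in each setting.

### S6.4 Small templates

Consider the graphs of Theorem 2 and a network of order $r$ with $K<g(\log_2g-3)/10$. Let $A$ be a local graph without caps, and let $u$ be an $r$-tuple of its nodes. We find a transposition $\sigma$ of two lanes that preserves $A$ and fixes $u$.

Choose $g$ lanes that avoid $u$. If $A$ has no hub, it lies in one lane, and we transpose two other lanes.

Otherwise, connectedness implies that $A$ has $q\le K/g+1$ hubs. At least $g/2$ of the chosen lanes contain at most $2K/g$ nodes of $A$. Each edge of $G$ has four possible states in $A$: it is absent, or present in one direction, the other, or both.

The part of $A$ on one of these lanes is determined by exploring it from the hubs. We read the states of the $q$ hub edges, and then of at most two lane edges for each node discovered. The number of possible patterns is therefore at most

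$$4^{\,q+4K/g}\le4^{\,5K/g+1}<g/2 .$$

Two of the lanes have the same pattern, and we let $\sigma$ transpose them.

The permutation $\tau\sigma$ is even, so it is an automorphism of $G$. Equivariance gives

$$f^G(\tau A)(\tau u)=f^G(\tau\sigma A)(\tau\sigma u)=f^G(A)(u).$$

This proves $(*)$, and with it the lower bound of Theorem 2. The upper bound follows from Theorem 1, since node activations can be stored on the diagonal of a tensor. ∎

### S6.5 Summing networks

In a summing network of order $r$, a neuron sees only its own activation and the restriction to its nodes of the tensor

$$F(u)=\sum_{A\supseteq u}f^G(A)(u).$$

This tensor is invariant under the automorphisms of $G$. In the graphs of Theorem 3, an $r$-tuple $u$ without caps misses at least two of the $r+2$ lanes. Transposing them by $\sigma$ gives $F(\tau u)=F(\tau\sigma u)=F(u)$.

The initial activations satisfy $(*)$, and this identity shows that every layer preserves it. So $(*)$ holds for any $K$, which proves Theorem 3. ∎
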